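# Critical Regularity and Gain Lower Bounds for Density Control of Non-Invertible Discrete-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the steering of a reachable, noise-free, discrete-time linear system between nondegenerate centered Gaussian distributions at minimum quadratic cost. The state matrices, corrected by the cross term of the cost, may be singular. In the invertible case, Ito and Kashima obtained an optimal linear state feedback as the zero-noise limit of a maximum entropy policy. We show that the maximum entropy solution survives the loss of invertibility, whereas deterministic state feedback is governed by a rational index $\kappa\in[0,1]$ computed from matrix ranks. An optimal feedback can be linear if $\kappa=1$ and does not exist if $\kappa=0$. In between, it can be locally Hölder continuous with any exponent below $\kappa$, and with none above. If $\kappa<1$, every feasible feedback with Lipschitz constant $L\ge1$ exceeds the optimal cost by at least a constant times $L^{-2/(1-\kappa)}$. Provided that Lipschitz steering is possible at all, this order is attained when $\kappa=0$ and for all single-input systems. Finally, we give a three-state example in which nonlinear feedback attains the order $L^{-4}$ and linear feedback only $L^{-2}$.

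## I. Introduction

Density control asks for a controller that moves the distribution of the state to a prescribed target at least cost. For Gaussian end points and quadratic cost, explicit solutions are known in continuous time [3], and in discrete time as a feedback of the *initial* state [4]. Extending [2], Ito and Kashima [1] found a closed-form feedback of the *current* state. They solved the entropy-regularized (MaxEnt) problem through two coupled Riccati equations and then let the regularization vanish.

Their analysis assumes reachability on both sides of an intermediate time, and invertibility of $\bar A_k=A_k-B_kR_k^{-1}S_k^\top$, where $R_k$ and $S_k$ weight the input and the cross term. They leave the removal of invertibility open. Singular $\bar A_k$ arise from delay buffers, from resets, and from the cost itself. For instance, $x_{k+1}=x_k+u_k$ with running cost $(x_k+u_k)^2$ has $\bar A_k=0$.

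We determine how far the results of [1] extend to such systems. The obstruction is that the cheapest trajectories forget part of the initial state, while a nondegenerate target requires randomness to reappear later. A deterministic controller without memory must produce this randomness from the coordinates that remain, and there may be too few of them.

*Contributions:* We assume reachability over the whole horizon, and no invertibility.

1) We extend the closed-form MaxEnt policy to this setting. Its noise vanishes with the regularization if and only if every $\bar A_k$ is invertible (Theorem 1).

2) We find the critical Hölder exponent $\kappa$ of optimal deterministic feedback (Theorem 2). Every rational number in $[0,1]$ occurs. For $0<\kappa<1$, we do not decide whether the exponent $\kappa$ itself is attained.

3) For $\kappa<1$, we prove a lower bound of order $L^{-2/(1-\kappa)}$ on the excess cost of $L$-Lipschitz feedback. Under a rank condition that Lipschitz steering requires, we match it for $\kappa=0$ and for single-input systems (Theorem 3). We also match it in a two-input example where linear feedback cannot (Proposition 4).

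*Related work:* Invertibility is also assumed in the existence and uniqueness theory of [5] and in the recent work [6]. Kumagai and Oguri [7] turn optimal history-affine policies into deterministic Markov policies under covariance-monotonic constraints. These include upper bounds on the terminal covariance, and our results show that the conclusion fails for an equality. Randomization is known to be needed under multiplicative noise [8]. The systems here have no noise. The end-point calculation behind Theorem 1 is that of entropic transport between Gaussians [9].

Hölder surjections between cubes with the critical exponent were recently constructed by Badger and Palmer [10], following Stong, and, from the square to the cube, by Shchepin [11]. Like [11], we project a product of self-similar curves, which we generate by edge substitution [12]. Our map must also preserve Gaussian measure exactly and respect a causal order of the variables. The use of space-filling curves to change the dimension of a signal goes back to Shannon [13]. The successive magnification of residuals in Lemma 1 resembles the Schalkwijk–Kailath scheme [14]. Nonlinear controllers beat linear ones in Witsenhausen's problem [15] because of its information pattern. In our example the state is fully observed, and the cause is a bound on the gain.

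*Organization:* Section II states the problems and defines $\kappa$. Section III treats the MaxEnt problem. Sections IV and V study the regularity and the gain of deterministic feedback. Section VI contains the example, and Section VII concludes.

*Notation:* We write $[\![k,l]\!]=\{k,\dots,l\}$. Subvectors are denoted by $y_{\le j}$, $y_{>j}$ and $y_{\mathcal I}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|w\|_{L^2}^2=\mathbb E\|w\|^2$. The positive constants $c,C$ depend only on the problem data and may change from line to line. The relation $g(L)\asymp g'(L)$ means $cg'(L)\le g(L)\le Cg'(L)$ for all large $L$.

## II. Problem Formulation and Preliminary Analysis

Let $\mathcal T$ be the linear space of trajectories $z=(x_0,u_0,\dots,u_{N-1},x_N)$ of
$$x_{k+1}=A_kx_k+B_ku_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m .$$
The cost of a trajectory is
$$J(z)=\frac12\sum_{k=0}^{N-1}\left(x_k^\top Q_kx_k+2x_k^\top S_ku_k+u_k^\top R_ku_k\right),$$
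where $R_k\succ0$ and $\bar Q_k:=Q_k-S_kR_k^{-1}S_k^\top\succeq0$. Fix $\bar\Sigma_0,\bar\Sigma_N\succ0$. A square-integrable random trajectory is *feasible* if $x_0\sim\mathcal N(0,\bar\Sigma_0)$ and $x_N\sim\mathcal N(0,\bar\Sigma_N)$.

**Problem 1 (Unregularized density control).** Minimize $\mathbb E J(z)$ over feasible random trajectories. Denote the optimal value by $J^*$. ◇

**Problem 2 (MaxEnt density control).** Given $\varepsilon>0$, minimize $\mathbb E[J(z)-\varepsilon\sum_k\mathcal H(\pi_k)]$ over policies that generate a feasible trajectory. Here $\pi_k$ is the conditional density of $u_k$ given the history, and $\mathcal H$ is differential entropy. ◇

A *feedback* is a sequence $f$ of Borel maps, applied as $u_k=f_k(x_k)$. If its closed-loop trajectory is feasible, its *excess cost* is $\Delta(f):=\mathbb EJ(z)-J^*$. It is *optimal* if $\Delta(f)=0$. The following assumption is in force throughout.

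**Assumption 1.** Every $x_N\in\mathbb R^n$ can be reached from $x_0=0$. ◇

We first describe the trajectories that optimal solutions can use. Consider the Riccati equation
$$\Pi_k=\bar Q_k+\bar A_k^\top\big(\Pi_{k+1}-\Pi_{k+1}B_kV_k^{-1}B_k^\top\Pi_{k+1}\big)\bar A_k,\qquad V_k=R_k+B_k^\top\Pi_{k+1}B_k. \tag{1}$$
Let $\Pi_k^\circ\succeq0$, $V_k^\circ\succ0$ be its solution with $\Pi_N=0$. The corresponding linear quadratic regulator has closed-loop matrices $(I+B_kR_k^{-1}B_k^\top\Pi^\circ_{k+1})^{-1}\bar A_k$. Denote their transition matrix by $\Psi(l,k)$, and put
$$G_k=\sum_{j<k}\Psi(k,j+1)B_j(V_j^\circ)^{-1}B_j^\top\Psi(k,j+1)^\top,\qquad M=G_N^{-1}\Psi(N,0).$$
Assumption 1 gives $G_N\succ0$.

If $v_k$ is the deviation of $u_k$ from the regulator, then $2J=x_0^\top\Pi_0^\circ x_0+\sum_kv_k^\top V_k^\circ v_k$. Hence the unique cheapest trajectory between given end points has
$$v_k=(V_k^\circ)^{-1}B_k^\top\Psi(N,k+1)^\top\lambda,\qquad \lambda=G_N^{-1}x_N-Mx_0, \tag{2}$$
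and its cost is $J_{\min}(x_0,x_N)=\frac12x_0^\top\Pi_0^\circ x_0+\frac12\lambda^\top G_N\lambda$.

Let $r=\operatorname{rank}M$ and $q=n-r$. Thus $q=0$ if and only if every $\bar A_k$ is invertible. Let $\mathcal X_k=\operatorname{ran}[\Psi(k,0)\ \ G_k]$ be the set of states that can occur at time $k$. It equals $\mathbb R^n$ if every $[A_j\ B_j]$ has full row rank. Define
$$s_k=\operatorname{rank}\Psi(k,0)-r,\qquad d_k=n-\dim\Psi(N,k)\mathcal X_k,\qquad \kappa=\min_{k:\,d_k>0}\frac{s_k}{d_k}, \tag{3}$$
with $\kappa=1$ if $q=0$. Both sequences are nonincreasing from $q$ to $0$, and neither depends on the covariances. Put $\mathcal I_k=[\![d_{k+1}+1,d_k]\!]$, which may be empty.

Take a singular value decomposition
$$\bar\Sigma_N^{1/2}M\bar\Sigma_0^{1/2}=U_N\operatorname{diag}(\sigma_1,\dots,\sigma_r,0,\dots,0)U_0^\top,$$
and introduce end-point coordinates in $\mathbb R^r\times\mathbb R^q$ by
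$$(\zeta^0,\xi)=U_0^\top\bar\Sigma_0^{-1/2}x_0,\qquad(\zeta,y)=U_N^\top\bar\Sigma_N^{-1/2}x_N.$$
Feasibility means that each of these two vectors is standard Gaussian. Define
$$\mathcal E(z)=J(z)-J_{\min}(x_0,x_N)+\frac12\sum_{i=1}^r\sigma_i(\zeta_i-\zeta_i^0)^2 .$$
This is a positive semidefinite quadratic form on $\mathcal T$. Its kernel $\mathcal Z$ has dimension $n+q$. It consists of the cheapest trajectories $\hat z(\zeta,\xi,y)$ from $(\zeta,\xi)$ to $(\zeta,y)$, whose components we denote by $\hat x_k,\hat u_k$. The next result is proved in Appendix A.

**Proposition 1.** The matrices $U_0,U_N$ can be chosen so that the following hold.

(i) Every feasible $z$ satisfies $\mathbb EJ(z)=J^*+\mathbb E\,\mathcal E(z)$. Every $z\in\mathcal T$ satisfies $\|z-\hat z(\zeta,\xi,y)\|^2\le C\mathcal E(z)$.

(ii) The state $\hat x_k$ is an injective linear function of $(\zeta,\xi_{\le s_k},y_{>d_k})$. In particular, $s_k\le d_k$ and $\kappa\le1$.

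(iii) There are matrices $K_k$ and $E_k$, with $E_k$ injective, such that $\hat u_k=K_k\hat x_k+E_ky_{\mathcal I_k}$. ◇

Thus, at time $k$, an optimal trajectory still remembers $s_k$ coordinates of $\xi$ and has yet to choose $d_k$ coordinates of $y$. The index $\kappa$ is the worst ratio of this supply to this demand.

**Remark 1.** Every rational $a/b\in[0,1]$ occurs with a single input. Take $n=b$ and running cost $u_k^2/2$. At each step, let the input overwrite one coordinate and leave the others fixed, in the order $1,\dots,b-a,1,\dots,b$. Then $(s_k,d_k)=(b-k,b)$ for $k\le b-a$, and $s_k=\min\{a,d_k\}$ afterwards. Hence $\kappa=a/b$. ◇

## III. MaxEnt Density Control Without Invertibility

The regularized problem needs neither invertibility nor reachability on subintervals. Its zero-noise limit, however, detects singularity.

**Theorem 1.** Let
$$W=\bar\Sigma_N^{-1/2}\Big[\frac\varepsilon2I+\Big(\frac{\varepsilon^2}4I+\bar\Sigma_N^{1/2}M\bar\Sigma_0M^\top\bar\Sigma_N^{1/2}\Big)^{1/2}\Big]\bar\Sigma_N^{-1/2}.$$
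Then (1) with $\Pi_N=W-G_N^{-1}$ has a solution with all $V_k\succ0$, and the unique optimal policy of Problem 2 is
$$u_k\sim\mathcal N\big(-V_k^{-1}(B_k^\top\Pi_{k+1}A_k+S_k^\top)x_k,\ \varepsilon V_k^{-1}\big). \tag{4}$$
As $\varepsilon\searrow0$, the covariance $\varepsilon V_k^{-1}$ tends to $E_kE_k^\top$, which has rank $d_k-d_{k+1}$. All these limits vanish if and only if every $\bar A_k$ is invertible. ◇

*Proof.* Up to a function of $x_0$,
$$J+\tfrac12x_N^\top\Pi_Nx_N=(J-J_{\min})+\tfrac12x_N^\top Wx_N-x_N^\top Mx_0. \tag{5}$$
This form is positive definite on the trajectories with $x_0=0$. If $V_j\succ0$ for $j>k$, its minimum over trajectories that rest at zero until time $k$ and then apply $u_k$ is $\frac12u_k^\top V_ku_k$. Backward induction gives $V_k\succ0$ for all $k$.

By [1, Proposition 1], which has no invertibility hypothesis, this positivity makes (4) the unique optimal policy when the terminal constraint is replaced by the cost $\frac12x_N^\top\Pi_Nx_N$. That cost has the same expectation for all feasible policies. It therefore suffices to show that (4) is feasible.

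By completion of squares, the density of the inputs given $x_0$ is proportional to the exponential of $-1/\varepsilon$ times (5). Hence $x_N\sim\mathcal N(W^{-1}Mx_0,\varepsilon W^{-1})$ given $x_0$. The deviation of $z$ from the cheapest trajectory is independent of the end points and has covariance $O(\varepsilon)$.

In the end-point coordinates, $W$ is diagonal. Its entries $w_i>0$ satisfy $w_i^2=\varepsilon w_i+\sigma_i^2$, where $\sigma_i=0$ for $i>r$. The terminal coordinates are thus independent, with variances $\sigma_i^2/w_i^2+\varepsilon/w_i=1$. This proves feasibility.

The same description gives $z=\hat z(\zeta^0,\xi,y)+e$, where $y$ is independent of $(x_0,e)$ and $\mathbb E\|e\|^2=O(\varepsilon)$. By Proposition 1, $u_k=K_kx_k+E_ky_{\mathcal I_k}+e_k'$, where $y_{\mathcal I_k}$ is independent of $(x_k,e_k')$ and $\mathbb E\|e'_k\|^2=O(\varepsilon)$. Hence $\varepsilon V_k^{-1}=\operatorname{Cov}(u_k\mid x_k)=E_kE_k^\top+O(\varepsilon)$. The ranks of the limits add up to $q$. ∎

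## IV. Critical Regularity of Optimal State Feedback

Theorem 1 leaves open whether some other, possibly nonlinear, feedback is optimal. We first bound the modulus of continuity of every nearly optimal feedback from below (Proposition 2). We then construct a map that nearly meets this bound (Proposition 3).

**Proposition 2.** Suppose that $\kappa<1$. There are constants $\rho,c,C>0$ with the following property. For a feasible feedback $f$, let
$$\omega(t)=\max_k\sup\{\|f_k(x)-f_k(x')\|:\ \|x\|,\|x'\|\le\rho,\ \|x-x'\|\le t\}.$$
Then $\omega(t)\ge ct^\kappa$ for every $t>0$ with $C\sqrt{\Delta(f)}\le t\le c$. ◇

*Proof.* Fix $k$ attaining the minimum in (3), and write $s=s_k$, $d=d_k$. Let $0<\tau\le1$ satisfy $\tau\ge C\sqrt{\Delta(f)}$. By Proposition 1(i) and Markov's inequality, for suitable constants $C,\rho_0$ the event
$$\mathcal G=\{\|z-\hat z(\zeta,\xi,y)\|\le\tau,\ \ \|(\zeta,\xi,y)\|\le\rho_0\}$$
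has probability at least $1/2$.

Cover the ball of radius $\rho_0$ in $\mathbb R^s$ by at most $C\tau^{-s}$ balls of radius $\tau$, and fix one of them, with center $\bar\xi$. For $j\ge k$, let $\bar x_j$ be $\hat x_j$ with $\xi_{\le s}$ replaced by $\bar\xi$. Since $s_j\le s$, it is a function of $(\zeta,y_{>d_j})$ alone.

Suppose that $\mathcal G$ occurs and that $\xi_{\le s}$ lies in the chosen ball. Then $\|x_j-\bar x_j\|\le C\tau$, and both points lie in a fixed ball, whose radius we call $\rho$. By Proposition 1(ii), $y_{\mathcal I_j}=D_j\hat x_{j+1}$ for a fixed matrix $D_j$. Since $\|\hat x_{j+1}-x_{j+1}\|\le\tau$, we obtain
$$\big\|y_{\mathcal I_j}-D_j\big(A_j\bar x_j+B_jf_j(\bar x_j)\big)\big\|\le C\big(\tau+\omega(C\tau)\big),\qquad j\in[\![k,N-1]\!]. \tag{6}$$

Given $(\zeta,y_{>d_j})$, the vector $y_{\mathcal I_j}$ is standard Gaussian, and (6) confines it to a ball with a known center. The sizes of the sets $\mathcal I_j$, $j\ge k$, add up to $d$. By successive conditioning, all the inequalities (6) hold with probability at most $C(\tau+\omega(C\tau))^d$. Summing over the cover gives
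$$\tfrac12\le C\tau^{-s}\big(\tau+\omega(C\tau)\big)^d.$$
Thus $\tau+\omega(C\tau)\ge c\tau^\kappa$. Since $\kappa<1$, the term $\tau$ can be absorbed when $\tau$ is small. ∎

The following proposition is proved in Appendix B.

**Proposition 3.** Let $0<a<b$ be integers and let $0<\alpha<a/b$. There is a locally $\alpha$-Hölder map $H:\mathbb R^q\to\mathbb R^q$ that preserves the standard Gaussian measure and whose $j$th component depends only on the first $\lceil ja/b\rceil$ variables. ◇

**Theorem 2.** The following hold for Problem 1.

(i) If $\kappa=1$, there is an optimal linear feedback.

(ii) If $0<\kappa<1$, there is an optimal locally $\alpha$-Hölder feedback for every $\alpha\in(0,\kappa)$, and there is none for any $\alpha>\kappa$.

(iii) If $\kappa=0$, no Borel feedback is optimal. ◇

*Proof.* Let $H$ be the identity if $\kappa=1$, and the map of Proposition 3 with $a/b=\kappa$ if $0<\kappa<1$. For $j\in\mathcal I_k$ we have $\lceil\kappa j\rceil\le\lceil\kappa d_k\rceil\le s_k$, so $H_{\mathcal I_k}$ depends only on $\xi_{\le s_k}$. Choose a matrix $F_k$ with $F_k\hat x_k=\xi_{\le s_k}$, and set
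$$f_k(x)=K_kx+E_kH_{\mathcal I_k}(F_kx).$$
By Proposition 1(iii) and induction on $k$, the closed-loop trajectory is $\hat z(\zeta^0,\xi,H(\xi))$. It is feasible and lies in $\mathcal Z$, so it is optimal. This proves both existence claims.

Proposition 2 with $\Delta(f)=0$ excludes $\alpha>\kappa$ in (ii).

For (iii), choose $k$ with $s_k=0<d_k$. Under an optimal feedback, $x_k=\hat x_k$ almost surely, so $x_k$ is a function of $(\zeta,y_{>d_k})$. The coordinate $y_1$ is then both a function of $x_k$ and independent of $x_k$. This is impossible for a standard Gaussian variable. ∎

For time-invariant problems with a long horizon, the invertibility assumption of [1] is therefore exactly what optimal feedback requires.

**Corollary 1.** Suppose that the system and the weights are time-invariant and that $N>n$. If $\bar A$ is singular, then $\kappa=0$. Hence an optimal feedback exists if and only if $\bar A$ is invertible. ◇

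*Proof.* Reachability gives $[A\ B]$ full row rank, so $d_{N-1}=\dim\ker\bar A$. It suffices to show that $s_{N-1}=0$.

Otherwise some regulator trajectory has $x_{N-1}\ne0$ and $x_N=0$. Delete its first step and append a zero step. The first $N-1$ steps of the result are optimal for the horizon $N-1$, and the last step costs nothing. The result is thus again a regulator trajectory. Repeating this gives $N$ regulator trajectories whose last nonzero states occur at different times. They are linearly independent in a space of dimension $n$, which contradicts $N>n$. ∎

## V. Density Control with Bounded Gain

Let $\Delta_L$ be the infimum of $\Delta(f)$ over feasible feedbacks for which every $f_k$ is $L$-Lipschitz. Let $\Delta_L^{\rm lin}$ be the same infimum over linear feedbacks. An empty infimum is $+\infty$.

If some $[A_k\ B_k]$ lacks full row rank, then under Lipschitz feedback $x_N$ lies in a Lipschitz image of a proper subspace. That image is a null set, so $\Delta_L=\infty$. The rank condition below is therefore necessary.

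**Theorem 3.** Suppose that $\kappa<1$.

(i) For every $L\ge1$, we have $\Delta_L\ge cL^{-2/(1-\kappa)}$.

(ii) Suppose that every $[A_k\ B_k]$ has full row rank. Then $\Delta_L^{\rm lin}\le CL^{-2}$ for large $L$. If, in addition, $\kappa=0$ or $m=1$, then
$$\Delta_L\asymp\Delta_L^{\rm lin}\asymp L^{-2/(1-\kappa)}.$$
◇

By Remark 1, the exponent in (i) is sharp for every possible value of $\kappa<1$.

For the upper bounds, we choose an optimal process whose inputs are nearly determined by the current state. We then perturb it to make the state covariances invertible and remove the remaining randomness. The two lemmas needed are proved in Appendix C.

**Lemma 1.** Let $0<a<b$ be integers, let $p\ge1$, and let $y$ be standard Gaussian in $\mathbb R^q$. There is an orthogonal matrix $O$ such that, with $\xi=Oy$, each $y_j$ is within $Cp^{-a}$ in $L^2$ of a linear combination of $\xi_{\le\lceil ja/b\rceil}$ and $y_{>j}$ with coefficients bounded by $Cp^{b-a}$. The constant $C$ does not depend on $p$. ◇

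**Lemma 2.** Let $(x,u)$ be centered Gaussian, with $x$ and $Ax+Bu$ nondegenerate in $\mathbb R^n$. There is a matrix $\tilde K$ such that $(A+B\tilde K)x$ has the law of $Ax+Bu$ and
$$\operatorname{Cov}\begin{bmatrix}x\\ \tilde Kx\end{bmatrix}\preceq2\operatorname{Cov}\begin{bmatrix}x\\ u\end{bmatrix}. \tag{7}$$
◇

*Proof of Theorem 3.* By Proposition 2, an $L$-Lipschitz feasible feedback satisfies $Lt\ge ct^\kappa$ for all positive $t\in[C\sqrt{\Delta(f)},c]$. Either this interval is empty, or its left end is at least $(c/L)^{1/(1-\kappa)}$. Both cases give (i).

For (ii), let $p\ge2$, let $(\zeta,y)$ be standard Gaussian, and let $\hat z=\hat z(\zeta,Oy,y)$ with $O$ orthogonal. We seek matrices $\hat K_k$ with
$$\|\hat K_k\|\le Cp^{b-a},\qquad\|\hat u_k-\hat K_k\hat x_k\|_{L^2}\le Cp^{-a}. \tag{8}$$
For $(a,b)=(0,1)$, the choice $O=I$, $\hat K_k=0$ always works.

Suppose instead that $m=1$ and $\kappa=a/b>0$, and take $O$ from Lemma 1. Since $E_k$ is injective, $\mathcal I_k$ is either empty or $\{d_k\}$. In the latter case, $\xi_{\le\lceil\kappa d_k\rceil}$ and $y_{>d_k}$ are fixed linear functions of $\hat x_k$. Lemma 1 and Proposition 1(iii) then give (8).

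Let $z'$ be an independent MaxEnt trajectory with $\varepsilon=1$. By (4) and the rank condition, all its state covariances are positive definite. Put $t=p^{-b}$ and
$$z=\sqrt{1-t^2}\,\hat z+tz'.$$
This trajectory is Gaussian and feasible, and it satisfies
$$\mathbb E\,\mathcal E(z)\le Ct^2,\qquad\operatorname{Cov}x_k\succeq ct^2I,\qquad\|u_k-\hat K_kx_k\|_{L^2}\le Cp^{-a}.$$

Apply Lemma 2 to each pair $(x_k,u_k)$. The resulting linear feedback $\tilde K_k$ reproduces all state marginals of $z$, so it is feasible. By (7), $\|(\tilde K_k-\hat K_k)x_k\|_{L^2}\le Cp^{-a}$. Therefore
$$\|\tilde K_k\|\le\|\hat K_k\|+Cp^{-a}/t\le Cp^{b-a}.$$

To bound its cost, consider the quadratic form
$$\mathcal E'(z)=\sum_k\operatorname{dist}(u_k-K_kx_k,\operatorname{ran}E_k)^2.$$
Its kernel contains $\mathcal Z$ and has dimension $n+q$, so it equals $\mathcal Z$. Hence $c\mathcal E\le\mathcal E'\le C\mathcal E$. By (7), passing to the linear feedback at most doubles the expectation of each term of $\mathcal E'$. The excess cost is thus at most $Cp^{-2b}$.

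Choosing $p$ with $Cp^{b-a}=L$ gives $\Delta_L^{\rm lin}\le CL^{-2b/(b-a)}$. Together with (i), this proves (ii). ∎

In the singular case of Corollary 1, the least gain that achieves excess cost $\delta$ is thus of order $\delta^{-1/2}$ as $\delta\searrow0$.

## VI. Example

With several inputs, linear feedback can miss the bound of Theorem 3(i) by a power of $L$. Consider
$$x_{k+1}=(x_{k,2},\,u_{k,1},\,u_{k,2}),\qquad J=\tfrac12\big(\|u_0\|^2+\|u_1\|^2\big),\qquad N=2,\quad\bar\Sigma_0=\bar\Sigma_2=I. \tag{9}$$
Here $q=3$, $s_1=1$ and $d_1=2$, so $\kappa=1/2$. Since $x_1=(x_{0,2},u_{0,1},u_{0,2})$ and $x_2=(u_{0,1},u_1)$, the excess cost is $\frac12\mathbb Eu_{0,2}^2$.

An optimal feedback has $u_{0,2}=0$, and $u_1$ must be a planar Gaussian independent of $u_{0,1}$. For almost every value of $u_{0,1}$, the curve $t\mapsto f_1(t,u_{0,1},0)$ must therefore cover almost all of the plane. Under a gain bound, a spiral can replace this curve.

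**Proposition 4.** For (9), $\Delta_L^{\rm lin}\asymp L^{-2}$ and $\Delta_L\asymp L^{-4}$. ◇

*Proof.* Theorem 3 gives the upper bound on $\Delta^{\rm lin}_L$ and the lower bound on $\Delta_L$.

For a feasible linear feedback, choose a unit vector $v\in\mathbb R^2$ orthogonal to the first column of the gain at time $1$. Then $v^\top u_1=\gamma_1u_{0,1}+\gamma_2u_{0,2}$ with $|\gamma_2|\le L$. Multiplying by $v^\top u_1$ and taking expectations gives $1\le L\|u_{0,2}\|_{L^2}$. Thus $\Delta_L^{\rm lin}\ge1/(2L^2)$.

For the nonlinear construction, identify $\mathbb R^2$ with $\mathbb C$. Let $p$ be large enough that $\beta=e^{2\pi/p}$ satisfies $\beta^2\le5/4$. Let $\mathsf R$ be the modulus of a standard planar Gaussian, let $\vartheta$ be independent and uniform on $[0,2\pi/p]$, and put $\varrho=\mathsf Re^{-\vartheta}$. Given $\mathsf R$, the angle $p\log\varrho$ is uniform modulo $2\pi$. Hence $\mathsf Re^{ip\log\varrho}$ is a standard planar Gaussian.

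The joint density of $(\varrho,\mathsf R)$ is proportional to $\mathsf Re^{-\mathsf R^2/2}/\varrho$ on $\varrho\le\mathsf R\le\beta\varrho$. The density of $\varrho$ is therefore $g(\varrho)\propto\varrho\int_1^{\beta^2}e^{-s\varrho^2/2}\,ds$. If $s$ has density proportional to this integrand, then
$$\operatorname{Var}s\le(\beta^2-1)\,\mathbb E[s-1]\le2(\beta^2-1)/\varrho^2,$$
so that
$$-(\log g)''=\varrho^{-2}+\mathbb Es-\varrho^2\operatorname{Var}s\ge\tfrac12 .$$

By Caffarelli's contraction theorem [16], the increasing map from a standard Gaussian to a density $e^{-U}$ on an interval, with $U''\ge\lambda>0$, is $\lambda^{-1/2}$-Lipschitz. We can thus realize the pair as $\varrho=T(x_{0,2})$ and $\mathsf R=Y(\varrho,x_{0,3})$, where $T$ is $\sqrt2$-Lipschitz and $Y$ is $1$-Lipschitz in its second argument. With $\Phi$ the standard Gaussian distribution function,
$$e^{-Y(\varrho,w)^2/2}=(1-\Phi(w))\,e^{-\varrho^2/2}+\Phi(w)\,e^{-\beta^2\varrho^2/2}.$$
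Differentiating and using $Y\ge\varrho$ gives $0\le\partial_\varrho Y\le\beta^2$. Define
$$u_0=\Big(x_{0,1},\ \frac{Y(\varrho,x_{0,3})-\varrho}{p}\Big),\qquad u_1=\min\{\max\{\varrho+px_{1,3},\varrho\},\beta\varrho\}\,e^{ip\log\varrho},$$
where $\varrho=T(x_{0,2})$ at time $0$ and $\varrho=T(x_{1,1})$ at time $1$.

The map $(\varrho,\mathsf R)\mapsto\mathsf Re^{ip\log\varrho}$ is $Cp$-Lipschitz on the convex cone $0<\varrho\le\mathsf R\le\beta\varrho$. Hence the feedback is $Cp$-Lipschitz. It yields $x_2=(x_{0,1},\mathsf Re^{ip\log\varrho})\sim\mathcal N(0,I)$, and its excess cost is
$$\frac{\mathbb E(\mathsf R-\varrho)^2}{2p^2}\le\frac{(\beta-1)^2}{p^2}\le Cp^{-4}.$$
Taking $p$ proportional to $L$ completes the proof. ∎

## VII. Conclusion

Under reachability alone, the MaxEnt problem of [1] keeps a closed-form solution, but its zero-noise limit is deterministic only in the invertible case. The index $\kappa$ decides whether an optimal deterministic feedback exists, gives its critical Hölder exponent, and bounds the price of a gain limit from below.

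Two questions remain for $0<\kappa<1$. The first is whether the Hölder exponent $\kappa$ is attained. The second is whether nonlinear feedback attains the order $L^{-2/(1-\kappa)}$ for every multi-input system that satisfies the rank condition, as it does for (9).

## Appendix A. Proof of Proposition 1

The only term of $J_{\min}$ involving both end points is $-x_N^\top Mx_0=-\sum_i\sigma_i\zeta_i\zeta_i^0$. It cancels in $\mathcal E$, so
$$\mathcal E(z)=J(z)+\phi_0(x_0)+\phi_N(x_N) \tag{10}$$
for quadratic forms $\phi_0,\phi_N$. Thus $\mathbb EJ-\mathbb E\mathcal E$ is the same for all feasible trajectories. The feasible trajectory $\hat z(\zeta^0,\xi,\xi)$ has $\mathcal E=0$, so this constant is $J^*$. The linear map $z\mapsto z-\hat z(\zeta,\xi,y)$ vanishes on $\ker\mathcal E$, which gives the inequality in (i).

Suppose that $z=\hat z(\zeta,\xi,y)$ has $x_k=0$. Split it as $z^-+z^+$, where $z^-$ vanishes from time $k$ on and $z^+$ vanishes before time $k$. Both are trajectories. By (10), $\mathcal E(z^-)+\mathcal E(z^+)=\mathcal E(z)=0$, so both lie in $\mathcal Z$. Their end points show that
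$$\zeta=0,\qquad z^-=\hat z(0,\xi,0),\qquad z^+=\hat z(0,0,y). \tag{11}$$
Consequently $\ker\hat x_k=\{0\}\times\mathcal K_k^-\times\mathcal K_k^+$, where the subspaces $\mathcal K_k^-$ increase with $k$ and the subspaces $\mathcal K_k^+$ decrease.

By (2), the trajectories $\hat z(0,\xi,0)$ are the regulator trajectories that start in $\ker\Psi(N,0)$. Hence $\dim\mathcal K_k^-=\dim\ker\Psi(k,0)=q-s_k$.

The trajectories $\hat z(0,0,y)$ have $x_k=G_k\Psi(N,k)^\top\lambda$, where $\Psi(N,0)^\top\lambda=0$. This constraint together with $x_k=0$ is equivalent to $\lambda\perp\Psi(N,k)\mathcal X_k$. Hence $\dim\mathcal K_k^+=d_k$.

The last $q$ columns of $U_0$ and of $U_N$ can be rotated freely. Choose them so that $\mathcal K_k^-=\{\xi_{\le s_k}=0\}$ and $\mathcal K_k^+=\{y_{>d_k}=0\}$ for all $k$. This proves (ii), because injectivity gives $r+s_k+q-d_k\le n$.

If $\hat x_k=0$ and $y_{\mathcal I_k}=0$, then $\zeta=0$, $\xi\in\mathcal K_k^-$ and $y\in\mathcal K_{k+1}^+$. By (11), $\hat u_k=0$. Thus $\hat u_k$ is a linear function of $(\hat x_k,y_{\mathcal I_k})$. Finally, take $\zeta=0$, $\xi=0$ and a nonzero $y$ supported on $\mathcal I_k$. Then $\hat x_k=0$ and $B_kE_ky_{\mathcal I_k}=\hat x_{k+1}\ne0$, so $E_k$ is injective. ∎

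## Appendix B. Proof of Proposition 3

For $i\ge0$, put
$$j_i=\lfloor ib/a\rfloor+1,\qquad g_i=ib-(j_i-1)a\in[\![0,a-1]\!]. \tag{12}$$
The $j_i$ increase strictly, with $j_0=1$ and $g_0=0$. We have $\lceil ja/b\rceil=i$ exactly for $j\in\mathcal O_i:=[\![j_{i-1},j_i-1]\!]$.

By enlarging $q$ and discarding the extra components, we may assume that $b$ divides $q$. Let $\nu=qa/b$, so that $j_\nu=q+1$ and $g_\nu=0$. For $i\in[\![1,\nu]\!]$, the variable $\xi_i$ will affect only the components in $\mathcal J_i=[\![j_{i-1},\min\{j_i,q\}]\!]$. This gives the required dependence. We regard $\mathbb R^{\mathcal J_i}$ as a coordinate subspace of $\mathbb R^q$.

*Step 1: Digits.* Let $p$ be a large even integer and $h=p^a$. For $l\in[\![0,p^b-1]\!]$, define $\delta_i(l)\in\mathbb Z^{\mathcal J_i}$ by
$$\delta_i(l)_j=\begin{cases}l,&j=j_{i-1},\\ \lfloor l/p^{(j-1)a-(i-1)b}\rfloor,&j_{i-1}<j<j_i,\\ \lfloor l/p^{b-a}\rfloor,&j=j_i.\end{cases}$$
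All exponents lie in $[\![0,b-a]\!]$. Each coordinate therefore starts at $0$, increases in steps of $0$ or $1$, and reaches $h-1$. A *copy* of $\delta_i$ is obtained by changing the signs of some coordinates and translating by a vector in $\mathbb Z^{\mathcal J_i}$.

We claim that, for any copies $\delta_i'$, the map $(l_i)\mapsto\sum_i\delta_i'(l_i)\bmod h$ is a bijection onto $(\mathbb Z/h)^q$. Both sets have $p^{aq}$ elements, so it suffices to recover the $l_i$ from the sum.

First recover $l_i\bmod p^{b-g_i}$ for increasing $i$. The residue already found for $l_{i-1}$ determines $\lfloor l_{i-1}/p^{b-a}\rfloor\bmod p^{a-g_{i-1}}$. For $i=1$ this term is absent. Coordinate $j_{i-1}$ of the sum then gives the lowest $a-g_{i-1}$ base-$p$ digits of $l_i$. Each coordinate strictly between $j_{i-1}$ and $j_i$ gives the next $a$ digits, for a total of $b-g_i$.

Since $g_\nu=0$, we now know $l_\nu$. Once $l_{i+1}$ is known, coordinate $j_i$ gives the top $a$ digits of $l_i$, and hence all of $l_i$. Descending in $i$ proves the claim.

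*Step 2: Walks.* Call two lattice points adjacent if their difference lies in $\mathcal S_i=\{-1,0,1\}^{\mathcal J_i}$. Every copy is connected. Two copies suffice to move from any point by $\pm h$ in a single coordinate $j$. Indeed, follow one copy until coordinate $j$ has moved by $\pm h/2$, then repeat with the signs of all other coordinates reversed. Hence at most $2q3^q$ copies form a connected set containing $h\mathcal S_i$.

Let $\mathcal D_i$ be the multiset in which each of these copies is taken $3^q+1$ times. Its size $n_i$ is at most $Cp^b$, with $C$ independent of $p$. Conditioning on the copies and using Step 1 shows that a sum of independent uniform samples from $\mathcal D_1,\dots,\mathcal D_\nu$ is uniform modulo $h$.

For each $e\in\mathcal S_i$, there is a walk $w_0^e=0,\dots,w^e_{n_i}=he$, with steps in $\mathcal S_i$, whose first $n_i$ points list $\mathcal D_i$ exactly. To construct it, go around a spanning tree from $0$ back to $0$, then follow the tree to $he$. Every point is visited at least once and at most $3^q+1$ times. Insert zero steps to reach the prescribed multiplicities, and append one more zero step.

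*Step 3: Curves.* The equations
$$\gamma^e\Big(\frac{l+t}{n_i}\Big)=\frac1h\Big(w^e_l+\gamma^{w^e_{l+1}-w^e_l}(t)\Big),\qquad t\in[0,1],\quad l\in[\![0,n_i-1]\!], \tag{13}$$
define a contraction on families of continuous curves $\gamma^e:[0,1]\to\mathbb R^{\mathcal J_i}$ from $0$ to $e\in\mathcal S_i$. Take its fixed point. The oscillation of $\gamma^e$ on a base-$n_i$ interval of length $n_i^{-k}$ is $O(h^{-k})$. Thus $\gamma^e$ is Hölder with exponent $\log h/\log n_i$. Fix $p$ so large that this exponent exceeds $\alpha$ for every $i$.

Let $\mu_i$ be the law of $\sum_{k\ge1}h^{-k}X_k$, where the $X_k$ are independent and uniform on $\mathcal D_i$. For uniform $t$, every $\gamma^e(t)$ has law $\mu_i$. Indeed, by (13), the largest Wasserstein-1 distance from these laws to $\mu_i$ is at most $1/h$ times itself.

The convolution $\mu_1*\dots*\mu_\nu$ is uniform modulo $1$. To see this, let $X$ be the sum of one independent sample from each $\mathcal D_i$. The Fourier coefficient at $\eta\in\mathbb Z^q\setminus\{0\}$ is
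$$\prod_{k\ge1}\mathbb E\exp\big(2\pi\sqrt{-1}\,h^{-k}\eta^\top X\big).$$
Since $X$ is uniform modulo $h$, the factor with the least $k$ such that $\eta\notin h^k\mathbb Z^q$ vanishes.

*Step 4: Loops.* Let $\rho\ge1$ be an integer bounding all coordinates of all these curves. Choose a closed walk from $0$, with steps in $\mathcal S_i$, that starts exactly two steps at each point of $[\![0,6\rho-1]\!]^{\mathcal O_i}$. One may traverse this box forth and back, with a zero step at each end.

Replace each step $e$ by the translated curve $\gamma^e$, giving equal time to all steps. This yields an $\alpha$-Hölder loop $\Gamma_i$ on $[0,1]$, based at $0$. Its law is the convolution of $\mu_i$ with the uniform law on the box. The function $\theta=\sum_i\Gamma_i(t_i)$ then has two properties:

(a) For independent uniform $t_i$, it is uniform on $(\mathbb R/6\rho\mathbb Z)^q$.

(b) If $t_i\in\{0,1\}$, then $|\theta_j|\le\rho$ for all $j\in\mathcal O_i$.

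Property (a) follows from Step 3, since the $\mathcal O_i$ partition $[\![1,q]\!]$. For (b), only $\Gamma_{i-1}$ can contribute to $\theta_j$, and its underlying walk does not move in coordinate $j$.

*Step 5: Gaussian marginals.* For an integer $\ell\ge1$, let $\psi_\ell$ be the odd, $6\rho$-periodic, piecewise linear function with values $0,\rho,(\ell+1)\rho,0$ at $0,\rho,2\rho,3\rho$. All the $\psi_\ell$ agree on $[-\rho,\rho]$. Their slopes have modulus at least $1$, so they map the uniform law on a period to laws with density at most $1$.

For each $i$, enumerate the labels $(\ell_j)_{j\in\mathcal O_i}$ with positive integer entries. Cut $\mathbb R$ from left to right into consecutive intervals, one for each label, of Gaussian mass $\prod_j2^{-\ell_j}$. Their end points accumulate only at $+\infty$. Assign to $\xi_i$ the label of its interval, and let $t_i\in[0,1]$ be the conditional Gaussian distribution function of that interval evaluated at $\xi_i$.

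For standard Gaussian $\xi$, all the $\ell_j$ and $t_i$ are independent, and the $t_i$ are uniform. By (a), the variables $\psi_{\ell_j}(\theta_j)$ are independent and identically distributed. Their distribution function $F$ is Lipschitz, and $0<F<1$ because their support is unbounded in both directions. Thus
$$H_j(\xi)=\Phi^{-1}\big(F(\psi_{\ell_j}(\theta_j))\big)$$
defines a map that preserves the standard Gaussian measure.

This map is $\alpha$-Hölder on each product of intervals. When $\xi_i$ crosses an end point, $t_i$ jumps from $1$ to $0$, which leaves $\theta$ unchanged. The labels with $j\in\mathcal O_i$ change, which has no effect by (b). Hence $H$ is continuous. A bounded box meets only finitely many products of intervals, so $H$ is locally $\alpha$-Hölder. ∎

## Appendix C. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Use the indices (12), and set $y_j=0$ for $j>q$. For $1\le i\le\lceil qa/b\rceil$, define
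$$o_i=y_{j_i}+\sum_{j_{i-1}<j<j_i}p^{ja-ib}y_j+p^{a-b}y_{j_{i-1}}.$$
All coefficients are at most $1$. Choose an orthonormal basis $\xi=Oy$ of the span of the $y_j$ such that $o_i$ lies in the span of $\xi_{\le i}$. Its coefficients in this basis are at most $\sqrt q$.

Put $\chi_0=0$ and $\chi_i=o_i-p^{a-b}\chi_{i-1}$. Then $\chi_i$ is a combination of $\xi_{\le i}$ with bounded coefficients, and
$$\chi_i=y_{j_i}+\sum_{j_{i-1}<j<j_i}p^{ja-ib}y_j+p^{a-b}(y_{j_{i-1}}-\chi_{i-1}). \tag{14}$$
We claim that $\|\chi_i-y_{j_i}\|_{L^2}\le Cp^{-g_i}$. This is clear for $i=0$. If it holds for $i-1$, the last term of (14) has norm at most $Cp^{a-b-g_{i-1}}=Cp^{j_{i-1}a-ib}$. Since $ja-ib\le-g_i$ for $j<j_i$, the claim follows.

Now let $j_{i-1}\le j<j_i$, so that $\lceil ja/b\rceil=i$. If $j=j_{i-1}$, the formula for $p^{b-a}o_i$ gives the required representation of $y_j$ with no error. Otherwise, multiply (14) by $p^{ib-ja}\le p^{b-a}$. The coefficient of $y_j$ becomes $1$. The terms with smaller index, including the last term, have total norm at most $Cp^{-a}$. All other coefficients are at most $Cp^{b-a}$. ∎

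*Proof of Lemma 2.* After changing coordinates, we may assume that $x$ and $Ax+Bu$ both have covariance $I$. Write $u=\bar Kx+w$, with $w$ independent of $x$ and of covariance $\Omega$. Then $T=A+B\bar K$ satisfies $TT^\top+B\Omega B^\top=I$.

Take a polar decomposition $T=YO$, with $O$ orthogonal and $0\preceq Y\preceq I$. We have
$$(O-T)(O-T)^\top=(I-Y)^2\preceq I-Y^2=B\Omega B^\top .$$
Douglas' lemma [17] states that $XX^\top\preceq ZZ^\top$ implies $X=Z\Gamma$ for some $\Gamma$ with $\|\Gamma\|\le1$. Hence $O-T=B\Omega^{1/2}\Gamma$ for such a $\Gamma$.

Set $\tilde K=\bar K+\Omega^{1/2}\Gamma$. Then $A+B\tilde K=O$, which gives the required law. The vector $(x,\tilde Kx)$ is the sum of $(x,\bar Kx)$ and $(0,\Omega^{1/2}\Gamma x)$. Its covariance is therefore at most twice the sum of the covariances of $(x,\bar Kx)$ and $(0,w)$. This is (7). ∎
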